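\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\hd}{\mathrm{H}}
\newcommand{\tl}{\mathrm{T}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Short Proof for the Optimal Generation of\\ Random-Bit Streams from Biased Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The random-stream algorithm of Zhou and Bruck reads independent tosses of a coin of unknown bias $0<p<1$ and produces a stream of independent unbiased bits, asymptotically at the entropy rate. We give a short, self-contained proof of this theorem that treats bounded and unbounded depth together. Correctness follows from one swap of two symbols and an induction on time. Efficiency follows from the law of large numbers and a one-line contraction, which also shows that the rate lost by limiting the depth decays exponentially, uniformly in $p$. The argument extends to nondegenerate loaded dice. For finite Markov chains, it shows that the first $k$ bits are uniform given that $k$ bits are generated.
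\end{abstract}

\begin{IEEEkeywords}
Random Number Generation, Biased Coins, Peres's Algorithm, Streams.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{coin} of unknown bias can simulate a fair one. Von Neumann \cite{Neumann} showed how: toss it twice, report the order if the two results differ, and otherwise start again. Elias \cite{Elias} and Peres \cite{Peres} gave procedures whose yield per toss approaches the entropy of the coin. Both work on a complete block of tosses. Zhou and Bruck \cite{ZB} turned Peres's recursion into the \emph{random-stream algorithm}, a binary tree of von Neumann procedures in which each node holds back a bit until its next input arrives. A delay of this kind had been used by Blum \cite{Blum} for Markov chains. The main result of \cite{ZB} is that the algorithm, which only ever appends to its output, has two properties.
\begin{itemize}
\item For every $k$, its first $k$ output bits are independent and unbiased.
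\item The expected number of tosses per output bit tends to the reciprocal of the entropy. If the depth of the tree is limited, the limit is given by an explicit recursion.
\end{itemize}

The first property is delicate because the values of the bits affect the order in which the nodes release them. The proof in \cite{ZB} matches the inputs that yield any two given output words. It uses a reconstruction lemma, a lemma that reassigns the bits of all nodes, and an induction on $k$ with several cases. It is then repeated for limited depth. The proof of the second property starts from Peres's rate theorem and adds a concentration estimate and a restarting argument.

Our key observation is that the order of past outputs need not be tracked. We prove by induction on time that, given the labels of the tree and the length of the output, the output is uniform. To continue the induction, it is enough to flip one bit that is about to be released while preserving the \emph{length} of the past output. One swap does this. For efficiency we use almost sure rates, which simply add over subtrees. The proof assumes only textbook facts about probability and entropy.

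Several ingredients come from earlier work, and we prove them where they are used. The decomposition of a sequence into pairs and its entropy identity are due to Peres \cite{Peres}; see also Pae \cite{Pae}. Flipping a stored bit and rebuilding the input is a step in \cite[Lemma 7]{ZB}. For the block algorithm of unlimited depth, Garivier \cite{Garivier} recently proved that the output is uniform given the unextracted residue, and obtained the almost sure rate by counting residues. Like him, we bound the output length by the self-information of the input. Those block results do not cover the streaming order or limited depth. Our test function $\sqrt{p(1-p)}$ is borrowed from the use of the Bhattacharyya parameter in polar coding \cite{Arikan}. Streaming versions of Peres's algorithm are also studied in Lim's dissertation \cite{Lim}; its full text was not available to us, and we make no comparison with its proofs.

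Section~\ref{sec:coin} describes the algorithm and contains the whole proof for coins. Sections~\ref{sec:dice} and~\ref{sec:markov} apply the same induction to dice and to Markov chains.

\section{The Random-Stream Algorithm}
\label{sec:coin}

\subsection{Description}

The source produces independent \emph{symbols} $\hd$ and $\tl$ with probabilities $p$ and $q=1-p$, where $0<p<1$. We write
$$s=p^2+q^2,\qquad h(p)=-p\log_2p-q\log_2q.$$

Fix a maximum depth $d\in\{0,1,2,\ldots,\infty\}$. A \emph{status tree} is the complete binary tree of depth $d$ with labels in $\{\phi,\hd,\tl,0,1\}$, all but finitely many of them $\phi$. Initially every label is $\phi$. (In \cite{ZB}, nodes are created only when needed, which makes no difference to the output.) Each toss is sent to the root. A node with label $x$ that receives a symbol $y$ acts as follows.
\begin{enumerate}
\item If $x\in\{\phi,0,1\}$, it outputs $x$ unless $x=\phi$, takes the label $y$, and sends nothing.
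\item If $x\in\{\hd,\tl\}$, it outputs nothing and follows this table.
\end{enumerate}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$xy$ & new label & to left child & to right child\\
\hline
HH & $\phi$ & T & H\\
TT & $\phi$ & T & T\\
HT & $1$ & H & nothing\\
TH & $0$ & H & nothing\\
\hline
\end{tabular}
\end{center}
Symbols sent from depth $d$ are discarded. Bits released during the same toss are written according to any fixed order of the nodes, such as depth-first or level by level.

Let $\ell_n$ be the number of bits output during the first $n$ tosses, and let $N_k=\min\{n:\ell_n\ge k\}$. For a function $g$ on $(0,1)$, put
$$(Ag)(p)=\frac12\,g(2pq)+\frac s2\,g\Big(\frac{p^2}{s}\Big),$$
and define
\begin{equation}
\rho_{-1}=0,\qquad \rho_d=pq+A\rho_{d-1},\qquad \rho_\infty=h.
\label{eq:rho}
\end{equation}
By induction $\rho_d(p)=\rho_d(1-p)$. Since $2pq=1-s$, this is the recursion of \cite{ZB}.

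\begin{Theorem}\label{thm:fair}
For $0<p<1$ and $0\le d\le\infty$, the output is almost surely infinite, and for every $k$ its first $k$ bits are independent and unbiased.
\end{Theorem}

\begin{Theorem}\label{thm:rate}
For $0<p<1$ and $0\le d\le\infty$,
$$\lim_{k\to\infty}\frac{E[N_k]}{k}=\frac1{\rho_d(p)}.$$
\end{Theorem}

For $d=\infty$ these are Theorems 2 and 3 of \cite{ZB}, and for finite $d$ they are its Theorems 4 and 5. The cost at finite depth can be read off the rules. There are $2^{d+1}-1$ labels. No node sends more symbols than it has received, so $n$ tosses cause at most $(d+1)n$ node operations.

\subsection{Proof of Theorem \ref{thm:fair}}

Cut an input $X$ into consecutive pairs and a remainder $\alpha$ of length at most one. The table turns the pairs into a sequence $B$ of bits, a sequence $L$ for the left child, and a sequence $R$ for the right child. To recover $X$, read $L$, replace each $\hd$ by the unequal pair named by the next bit of $B$, replace each $\tl$ by the next symbol of $R$ written twice, and append $\alpha$.

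The same recipe works after $L$ or $R$ has been permuted, and it uses the same pairs in a new order. Hence \emph{permuting $L$ or $R$, with the other components fixed, gives the components of a unique input, which is a permutation of $X$.}

\begin{Definition}
A node $u$ of a status tree $\cS$ is \emph{exposed} if its label is a bit and every proper ancestor has label $\hd$ or $\tl$. We write $\cS^u$ for $\cS$ with this bit flipped.
\end{Definition}

\begin{Lemma}\label{lem:swap}
For each node $u$ there is an involution $\sigma_u$ of the inputs whose status tree has $u$ exposed, with the following property. If $X$ has status tree $\cS$, then $\sigma_u(X)$ is a permutation of $X$ with status tree $\cS^u$ and the same number of output bits.
\end{Lemma}

\begin{proof}
We use induction on the depth of $u$, for all $d$ at once. If $u$ is the root, then $X$ ends with a complete pair HT or TH. Swap these two tosses. In either order, the first toss releases the previously stored bit, if any, and the second sends $\hd$ to the left. Only the final label of the root changes.

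Otherwise the root holds a symbol, so its label is $\alpha$ and it has output all of $B$. Its two subtrees are copies of the algorithm run on $L$ and on $R$, and $u$ is exposed in one of them. Apply the involution of that subtree to its input, keep the other three components, and rebuild $X$. The root and the other subtree keep their labels and their numbers of output bits. In both cases, repeating the operation restores $X$.
\end{proof}

\begin{Example}
After the input $\mathrm{HH\,TT\,TH\,HH\,H}$, the left child $u$ of the root is exposed, and $L=\mathrm{TTHT}$. The swap gives $L=\mathrm{TTTH}$ and the input $\mathrm{HH\,TT\,HH\,TH\,H}$. The output changes from $01$ to $10$. Thus $\sigma_u$ can alter the past output, but the next proof needs only its length.
\end{Example}

\begin{Lemma}\label{lem:uniform}
Let $P_n(\cS,Y)$ be the probability that after $n$ tosses the status tree is $\cS$ and the output is $Y$. Then $P_n(\cS,Y)$ depends on $Y$ only through $|Y|$.
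\end{Lemma}

\begin{proof}
This is clear for $n=0$. If it holds for $n$, then
$$P_n(\cS,Y)=2^{-|Y|}\,P[\text{the tree at time $n$ is }\cS,\ \ell_n=|Y|].$$
Permuting an input preserves its probability, so Lemma~\ref{lem:swap} gives
\begin{equation}
P_n(\cS^u,Y)=P_n(\cS,Y)\quad\text{if $u$ is exposed in $\cS$.}
\label{eq:flip}
\end{equation}
Now
\begin{equation}
P_{n+1}(\cS',Y')=\sum P_n(\cS,Y)\,P[y],
\label{eq:step}
\end{equation}
where the sum is over the triples $(\cS,Y,y)$ for which the toss $y$ takes $(\cS,Y)$ to $(\cS',Y')$.

Let $Y''$ be $Y'$ with its $j$th bit flipped. In each triple, flip that bit where it is stored. If $j\le|Y|$, it is in $Y$, and the term keeps its value by the induction hypothesis. If $j>|Y|$, it is the label of a node $u$ that releases it during this toss. Only nodes holding symbols send anything, so $u$ is exposed, and the term keeps its value by (\ref{eq:flip}). Rule 1 overwrites the label of $u$ and sends nothing, so the flip affects neither $\cS'$ nor the other output bits.

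This operation is its own inverse, so it matches the terms for $(\cS',Y')$ with those for $(\cS',Y'')$. Single flips connect all words of a given length, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fair}]
Let $Z\in\{0,1\}^k$. Summing $P_n(\cS,Y)$ over all $\cS$ and all $Y$ that begin with $Z$, we get from Lemma~\ref{lem:uniform}
$$P[\text{the output at time $n$ begins with }Z]=2^{-k}P[\ell_n\ge k].$$
Almost surely there are infinitely many unequal pairs, so the root alone outputs infinitely many bits. Let $n\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{Lemma}\label{lem:gap}
There is an absolute constant $C$ such that, for all $0<p<1$ and all finite $d$,
$$0\le h(p)-\rho_d(p)\le C\sqrt{pq}\,(5/8)^{(d+1)/2}.$$
\end{Lemma}

\begin{proof}
Reveal first whether two tosses differ, and then which pair occurred. The chain rule for entropy gives
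$$2h(p)=h(2pq)+2pq+s\,h(p^2/s),$$
that is, $h=pq+Ah$. Subtracting (\ref{eq:rho}) and iterating, we get $h-\rho_d=A^{d+1}h$.

Let $g(p)=\sqrt{pq}$. By Cauchy--Schwarz and $s+2pq=1$,
$$\frac{Ag}{g}=\frac{\sqrt{2s}+\sqrt{pq}}{2}\le\frac{\sqrt{(2+\frac12)(s+2pq)}}{2}=\sqrt{\frac58}.$$
The ratio $h/g$ is continuous and tends to $0$ at both ends of $(0,1)$, so $0\le h\le Cg$ for some $C$. Apply the linear, order-preserving operator $A^{d+1}$ to these inequalities.
\end{proof}

\begin{Lemma}\label{lem:as}
For $0\le d\le\infty$, almost surely $\ell_n/n\to\rho_d(p)$.
\end{Lemma}

\begin{proof}
The pairs of tosses are i.i.d. Hence the infinite stream sent to the left is i.i.d.\ with probability $2pq$ of $\hd$, and the one sent to the right is i.i.d.\ with probability $p^2/s$ of $\hd$. By the strong law of large numbers, in $n$ tosses the root outputs $pqn+o(n)$ bits, sends $n/2+o(n)$ symbols to the left, and sends $sn/2+o(n)$ symbols to the right. For finite $d$, induction on $d$ gives
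$$\ell_n/n\to pq+(A\rho_{d-1})(p)=\rho_d(p).$$
No independence between the streams and their lengths is needed, because an almost sure limit also holds along random indices that tend to infinity.

Now let $d=\infty$. Limiting the depth only removes output bits, so $\liminf\ell_n/n\ge h(p)$ by Lemma~\ref{lem:gap}. Conversely, if an input $X$ of length $n$ leads to $(\cS,Y)$, then $P[X]\le P_n(\cS,Y)\le2^{-|Y|}$ by Lemma~\ref{lem:uniform}. Thus $\ell_n\le-\log_2P[X]$, and the right side is $nh(p)+o(n)$ by the strong law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We have $N_k\to\infty$ and $\ell_{N_k-1}<k\le\ell_{N_k}$, so Lemma~\ref{lem:as} gives $N_k/k\to1/\rho_d(p)$ almost surely. Also, $N_k$ is at most the time at which the root completes its $(k+1)$st unequal pair. That time is a sum of $k+1$ i.i.d.\ waiting times of finite variance. Hence $E[(N_k/k)^2]$ is bounded, the variables $N_k/k$ are uniformly integrable, and their means converge to the same limit.
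\end{proof}

\section{Generalized Random-Stream Algorithm}
\label{sec:dice}

For an $m$-sided die, the algorithm of \cite{ZB} encodes the faces as distinct words in $\{\hd,\tl\}^b$, where $b=\lceil\log_2m\rceil$. It keeps one status tree for each word $\gamma$ of length less than $b$. On a roll $y_1\cdots y_b$ it sends $y_i$ to the tree indexed by $y_1\cdots y_{i-1}$, for $i=1,\ldots,b$ in turn. Here $n$ and $N_k$ count rolls.

\begin{Theorem}\label{thm:dice}
For independent rolls of a die with entropy $\eta>0$, and any maximum depth $d$, the output is almost surely infinite and its bits are independent and unbiased. If $d=\infty$, then $E[N_k]/k\to1/\eta$.
\end{Theorem}

\begin{proof}
Let $\cS$ now be the collection of trees, and let $X_\gamma$ be the sequence that tree $\gamma$ receives from an input $X$ of length $n$. If $u$ is exposed in one tree, apply $\sigma_u$ to the sequence of that tree and keep the others. Rebuild $n$ rolls as in \cite{ZBdice}: start each roll with the empty word $\gamma$, and extend $\gamma$ by the next unread symbol of $X_\gamma$ until it has length $b$. The number of rolls of $X$ that begin with $\gamma y$ is the number of $y$'s in $X_\gamma$, and these counts have not changed. By induction on $|\gamma|$, each sequence is therefore used up exactly, and each face occurs as often as before. This extends Lemma~\ref{lem:swap}. Each tree receives at most one symbol per roll, so the proof of Lemma~\ref{lem:uniform} applies unchanged.

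Let $w_\gamma$ be the probability that a roll begins with $\gamma$. If $w_\gamma>0$, tree $\gamma$ receives, at rate $w_\gamma$, an i.i.d.\ stream of bias $p_\gamma=w_{\gamma\hd}/w_\gamma$. Since $\eta>0$, some such tree has $0<p_\gamma<1$. Its root completes unequal pairs at i.i.d.\ intervals of finite variance. A constant stream yields no bits, so for $d=\infty$, Lemma~\ref{lem:as} and the chain rule give
$$\frac{\ell_n}{n}\to\sum_{\gamma:\,w_\gamma>0}w_\gamma h(p_\gamma)=\eta$$
almost surely. Now conclude as for Theorems~\ref{thm:fair} and~\ref{thm:rate}, using that root.
\end{proof}

\section{Extension for Markov Chains}
\label{sec:markov}

For a finite Markov chain, each state $i$ has its own copy of the algorithm for dice and a pending exit, initially empty. On a transition from $i$ to $j$, the pending exit of $i$, if any, is given to copy $i$ as a roll, and $j$ becomes the pending exit of $i$. The correctness of this algorithm is stated in \cite{ZB} with the detailed proof omitted. Since a chain may stop producing bits, for instance at an absorbing state, we state it as follows.

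\begin{Theorem}\label{thm:markov}
For any finite Markov chain, initial distribution and maximum depth, and any $Z\in\{0,1\}^k$,
$$P[\text{the output begins with }Z]=2^{-k}P[N_k<\infty].$$
\end{Theorem}

\begin{proof}
Let $\cS$ consist of the current state of the chain, the pending exits and all the trees. For a trajectory $x_0\cdots x_n$, list the exits of each state in order. The involution of Section~\ref{sec:dice} flips an exposed bit by permuting one list, leaving its last entry, the pending exit, in place. We claim that the new lists again come from a trajectory from $x_0$ to $x_n$. This is the main lemma of \cite{ZBmarkov}; we prove it by the classical last-exit argument \cite{AEB}.

Regard the exits as the edges of a directed multigraph, which the permutation does not change. Walk from $x_0$, always taking the first unused exit, until none is available. Counting degrees shows that the walk stops at $x_n$, and that each state then has as many unused incoming edges as unused exits. If a state has an unused exit, its last exit is unused, so the target of that exit also has an unused exit. But following last exits leads to $x_n$, because in the original trajectory the time of the last visit increases along them until $x_n$ is reached. Since $x_n$ has no unused exit, no state has one. This proves the claim.

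A trajectory is determined by its start and its lists, so we again have an involution. It preserves the start and the transition counts, and hence the probability. The proof of Lemma~\ref{lem:uniform} now applies, with $P[y]$ in (\ref{eq:step}) replaced by the probability of moving from the current state to $y$, which no flip changes. Sum as in the proof of Theorem~\ref{thm:fair} and let $n\to\infty$.
\end{proof}

\section{Conclusion}

The random-stream algorithm is correct because a bit can be released only while it is exposed, and an exposed bit can be flipped by a permutation of the input that preserves the output length. This one fact serves for every depth and for coins, dice and Markov chains. For coins, optimality follows because the rate lost at depth $d$ is exactly $A^{d+1}h$, and $A$ shrinks $\sqrt{pq}$ to at most $\sqrt{5/8}$ times its value.

\end{document}
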